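# The Optimal Trade-off between Samples and Approximation for Maximum Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does additional data help when the goal is to optimize? We study this question for maximizing a coverage function on $n$ elements under a cardinality constraint $k$, given the values of $m$ uniformly random feasible sets. Balkanski, Rubinstein and Singer showed that polynomially many samples suffice for an approximation of $\tilde\Omega(n^{-1/3})$ and do not suffice for $n^{-1/4+\epsilon}$.

We determine the optimal approximation up to absolute constant factors, for every $n$, every $k$, and every $m\ge n^{20}$. For the hardest $k$ it is
$$\Theta\left(\min\left\{1,\ \frac{\log m}{n^{1/3}}\right\}\right).$$
Thus the answer for polynomially many samples is $\Theta(n^{-1/3}\log n)$, and a sufficiently small constant approximation takes $2^{\Theta(n^{1/3})}$ samples. Both the impossibility result and the matching algorithm are new. The algorithm also separates coverage functions from monotone submodular functions, for which a constant approximation takes $2^{\Omega(n)}$ samples.

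## 1 Introduction

Coverage functions model the reach of a set of advertisements, sensors, or influential individuals. With access to a value oracle, the greedy algorithm maximizes them under a cardinality constraint within a factor $1-1/e$ [11]. Their values on typical sets can also be predicted from polynomially many observations [1]. A decision maker who has only observations faces a further difficulty, since the best set may be very unlike a typical one.

**Example: small sets do not determine large ones.** Consider the families $\{1,2\},\{1,3\},\{2,3\}$ and $\{1,2\},\{1,3\},\{1,4\}$. In both, one set covers two points and any two sets cover three. Only an observation involving all three sets shows that the second family is better. With more data we see larger pieces of a good solution, and from these pieces we can try to extrapolate. This paper determines how far such extrapolation can go.

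### 1.1 Optimization from Samples

Balkanski, Rubinstein and Singer [2] introduced *optimization from samples* (OPS). An algorithm receives $m$ uniformly random sets of size at most $k$, together with their values, and must output a set of size at most $k$ with high value. Its running time is unrestricted.

The main theorem of [2] is that polynomially many samples do not give an $n^{-1/4+\epsilon}$-approximation for coverage functions. The same paper gives an $\tilde\Omega(n^{-1/3})$-approximation for all monotone submodular functions. This leaves open the right exponent for coverage functions, and the amount of data needed to overcome the impossibility.

### 1.2 Our Results

Let $\alpha^\star(n,k,m)$ be the best approximation achievable for coverage functions from $m$ samples. Unless stated otherwise, constants in asymptotic notation are absolute.

**Theorem 1.** *Let $n\ge2$, $1\le k\le n$ and $m\ge n^{20}$. Then*
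$$\alpha^\star(n,k,m)=\Theta\left(\min\left\{1,\ \frac{\ell^2}{k}+\sqrt{\frac{\ell k}{n}}\right\}\right),\qquad\text{where}\quad \ell=\frac{\ln m}{1+\left|\ln\dfrac{k}{n^{1/3}\ln m}\right|}.$$
*The impossibility holds even for coverage functions over a universe of size $m^{O(1)}$.*

The hardest constraint is $k\approx n^{1/3}\ln m$, where the formula simplifies.

**Theorem 2.** *For $n\ge2$ and $m\ge n^{20}$,*
$$\min_k\alpha^\star(n,k,m)=\Theta\left(\min\left\{1,\ \frac{\ln m}{n^{1/3}}\right\}\right).$$
*For a suitable $k$, the impossibility holds under every distribution over feasible sets.*

For polynomial $m$, this improves the bound $n^{-1/4+\epsilon}$ of [2] to $O(n^{-1/3}\log n)$, and even the logarithm is tight. Reaching the approximation $n^{-1/4}$ for all $k$ takes $\exp(\Theta(n^{1/12}))$ samples. Reaching a sufficiently small constant takes $\exp(\Theta(n^{1/3}))$ samples.

For monotone submodular functions, a construction of [2] with new parameters limits the approximation to $O((\ln m/n)^{1/3})$ (Proposition 1). Coverage functions are therefore strictly easier, already with polynomially many samples.

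**Techniques.** As in [2], the lower bound hides one good block among many bad ones. In [2] the values of the bad blocks add up, so an algorithm gains by taking a few elements from each. We let all blocks share one universe of small total weight. We cancel the signal of the good block using weights attached to random halves of the blocks.

The algorithm scores each set $T$ of a prescribed size larger than $k$. The score is the correlation between the value of a sample and a polynomial in the size of its intersection with $T$. We show that either a random feasible set or a random feasible subset of the best-scoring $T$ is good.

### 1.3 Additional Related Work

The revised version [3] of [2] allows distributions over arbitrary sets. For coverage functions it proves impossibility at $n^{-1/5+\epsilon}$, and at $2^{-\Omega(\sqrt{\log n})}$ for polynomial-size universes. It also gives an $\tilde\Omega(n^{-1/4})$-approximation from samples that may be infeasible. Feasibility is therefore necessary in Theorem 2, and we do not study that broader model. For uniformly random feasible samples, the bounds of [2] are the best we know of.

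Positive results are known under bounded curvature [4], for samples that reveal the covered points [6], and for a distributional benchmark [12].

Several of our tools have precedents. The hidden block, the binomial coverage functions, and the use of signed combinations of these functions to imitate an additive function come from [2]. Linial and Nisan [10] used Chebyshev polynomials to estimate a union from small intersections. Wu and Yang [13] used them for matching bounds on support size estimation. Potentials that reward covering a point several times appear in the work of Filmus and Ward [7]. Gao and Gao [8] determine the query complexity of estimating a union. They conceal small discrepancies in exact answers by adding points with random multiplicities, and our Lemma 2 is a simpler, non-adaptive device of the same kind.

## 2 The Model

### 2.1 Preliminaries

A *coverage function* on a set $N$ of $n$ *parents* is given by finitely many *children* $u$. Each child has a weight $w_u\ge0$ and a set of parents $A_u\subseteq N$, and
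$$f(S)=\sum_{u:\,A_u\cap S\ne\emptyset}w_u .$$
The children form the *universe*. We discard children without parents. Nonnegative combinations of coverage functions are coverage functions.

For $U\subseteq N$ and $z\in[0,1]$, the function $1-z^{|S\cap U|}$ is a coverage function, with the convention $0^0=1$. Indeed, it is the probability that $S$ meets a random subset of $U$ containing each element independently with probability $1-z$.

We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $\Delta g(x)=g(x+1)-g(x)$. If $B$ is a uniformly random $k$-subset of $U$, then for every set $A$ and every coverage function $f$,
$$\Pr(B\cap A=\emptyset)\le e^{-k|A\cap U|/|U|},\qquad \mathbf E[f(B)]\ge\frac{k}{|U|}f(U).\tag{1}$$
The appendix states the standard facts we use about concentration and about the Chebyshev polynomials $\mathrm{Ch}_q$.

### 2.2 Optimization from Samples

Let $\mathcal D$ be the uniform distribution over sets of size at most $k$, and let $\mathrm{OPT}=\max_{|S|\le k}f(S)$. An algorithm receives $(R_i,f(R_i))_{i=1}^m$ for independent $R_i\sim\mathcal D$, and returns a feasible set $S$. We define $\alpha^\star(n,k,m)$ as the supremum of those $\alpha$ for which some algorithm has $\mathbf E[f(S)]\ge\alpha\cdot\mathrm{OPT}$ for every coverage function $f$. The expectation is over the samples and the algorithm's randomness.

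**Discussion about the model.** The definition in [2] asks for the guarantee with probability $1-\delta$ over the samples. This implies our guarantee with $(1-\delta)\alpha$, so our impossibility result applies to that definition. Our algorithm succeeds with probability $1-2^{-n}$ over the samples. It uses exhaustive search, which the model permits.

### 2.3 Parameters

Both bounds are expressed through a parameter $s$, which plays the role of the degree of a polynomial. Put $s_0=k/n^{1/3}$ and, for $s>0$,
$$\beta(s)=\max\left\{\frac{s^2}{k},\sqrt{\frac{sk}{n}}\right\},\qquad \Gamma(s)=s\left(1+\left|\ln\frac{s_0}{s}\right|\right),\qquad \nu(s)=\min\left\{\left(\frac{s_0}{s}\right)^{3},\left(\frac{s_0}{s}\right)^{3/2}\right\}.$$
Roughly, approximation $\beta(s)$ costs $e^{\Theta(\Gamma(s))}$ samples. Both $\beta$ and $\Gamma$ are strictly increasing. The first term in $\beta$ attains the maximum exactly when $s\ge s_0$. Omitting the argument $s$ and checking the two cases gives
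$$\frac{k^2}{n\beta}=s\nu,\qquad \beta k=s^2\max\{1,\nu\},\qquad \left|\ln\frac{s_0}{s}\right|\le|\ln\nu|\le3\left|\ln\frac{s_0}{s}\right|.\tag{2}$$

Suppose that $s\ge1$ is an integer and $\beta\le1/256$. Let $M$ be the largest even integer not exceeding $1/\beta$, and set
$$t=Mk,\qquad p=k/n,\qquad \mu=pt.$$
Then
$$M\ge\max\left\{256,\frac1{2\beta}\right\},\qquad k\ge Ms^2,\qquad n\ge M^2sk,\qquad \frac{s\nu}{2}\le\mu\le s\nu.\tag{3}$$
In particular $t\le n$ and $n\ge256^3$. Since $\binom n{i-1}\le\frac12\binom ni$ for $1\le i\le k$, we also have
$$\Pr_{R\sim\mathcal D}(|R|\le k-j)\le2^{-j}\qquad(j\ge0).\tag{4}$$

## 3 Main Result: Lower Bound for Coverage Functions

**Theorem 3.** *Let $s\ge1$ be an integer and let $n\le m\le e^{\Gamma(s)}$. Then $\alpha^\star(n,k,m)=O(\beta(s))$, even for functions with at most $m^{41}$ children. If $s\ge s_0$, the same bound holds for unrestricted coverage functions under every distribution over feasible sets.*

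The theorem is trivial when $\beta$ exceeds a fixed constant. Throughout this section we therefore assume that $\beta$ is below a sufficiently small absolute constant, so that (3) and (4) hold. We first reduce the theorem to approximating the function $y\mapsto y$ by a sum of exponentials with small coefficients. We then construct such sums.

### 3.1 A Framework for Impossibility Results

**Definition 1.** *An* exponential sum *is a finite sum $h(y)=\sum_jc_jz_j^y$ with $c_j\in\mathbb R$ and $z_j\in[0,1]$. Its* weight *is $W=\sum_j|c_j|$. It is* accurate *if $W\le k$ and, for every set $U$ of size $t/2$,*
$$\mathbf E_{R\sim\mathcal D}\Big[\,\big|\,|R\cap U|-h(|R\cap U|)\,\big|\,\Big]\le m^{-18}.$$

Fix disjoint blocks $T_1,\dots,T_M$ of $k$ parents each. Let $I$ be a uniformly random subset of $[M]$ of size $M/2$, and put
$$y_I(S)=\sum_{i\in I}|S\cap T_i|,\qquad \xi_r(I)=\begin{cases}2&r\in I,\\-2+4/M&r\notin I.\end{cases}$$

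**Definition 2.** *Given an exponential sum $h$, the function with good block $T_r$ is*
$$f_r(S)=|S\cap T_r|+\mathbf E_I\Big[\sum_j\big(2|c_j|+\xi_r(I)c_j\big)\big(1-z_j^{\,y_I(S)}\big)\Big].$$

The second term is bounded independently of the number of blocks, yet it cancels the dependence of the first term on $r$.

**Lemma 1.** *Each $f_r$ is a coverage function. For every $S\subseteq N$,*
$$|S\cap T_r|\le f_r(S)\le|S\cap T_r|+4W$$
*and*
$$|f_r(S)-f_1(S)|\le4\,\mathbf E_I\big[\,|y_I(S)-h(y_I(S))|\,\big].$$

*Proof.* Since $|\xi_r|\le2$, the coefficient $2|c_j|+\xi_r(I)c_j$ lies in $[0,4|c_j|]$. This gives the first two claims.

We have $\mathbf E[\xi_r(I)\mathbf 1_{r\in I}]=1$. For $i\ne r$,
$$\mathbf E[\xi_r(I)\mid i\in I]=\frac{2(M/2-1)-(2-4/M)(M/2)}{M-1}=0.$$
Hence $|S\cap T_r|=\mathbf E_I[\xi_r(I)y_I(S)]$. Substituting this into Definition 2 gives
$$f_r(S)=\mathbf E_I\big[\xi_r(I)\big(y_I(S)-h(y_I(S))\big)\big]+\mathbf E_I[\xi_r(I)]\sum_jc_j+\mathbf E_I\Big[\sum_j2|c_j|\big(1-z_j^{\,y_I(S)}\big)\Big].$$
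The last two terms do not depend on $r$, and $|\xi_r-\xi_1|\le4$. ∎

The algorithm sees exact values, so even tiny differences could reveal $r$. We conceal them with noise that is itself a coverage function. The noise is drawn once, as part of the instance.

**Lemma 2.** *There is a random coverage function $\zeta\le1$, with at most $m^5$ children, with the following property. If two set functions satisfy $\mathbf E_{R\sim\mathcal D}|F(R)-F'(R)|\le6m^{-18}$, then $m$ samples of $F+\zeta$ and $m$ samples of $F'+\zeta$ have total variation distance at most $1/m$.*

*Proof.* We first check that
$$\ln m\le\Gamma(s)\le\frac{k}{32}\ln\frac nk.\tag{5}$$
If $s\le s_0$, then $\Gamma(s)\le\Gamma(s_0)=k/n^{1/3}\le k/256$. If $s>s_0$, then $s/s_0\le(n/k)^{1/3}$ because $s\le\sqrt k$. In this case $\Gamma(s)\le s\ln(n/k)$, and $s\le k/256$.

Fix a feasible set $R$. At most $2^k(2en/k)^{k/2}$ sets $R'$ satisfy $|R'\setminus R|\le k/2$, and there are at least $(n/k)^k$ feasible sets. By (3) and (5), the probability that a sample $R'$ is such a set is at most
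$$(8ep)^{k/2}\le p^{k/4}\le m^{-8}.$$
So, except with probability $m^{-6}$, we have $|R_j\setminus R_i|>k/2$ for all $i\ne j$. Fix sample sets with this property.

Define $\theta$ by $(1-\theta)^k=m^{-4}$. The function $\zeta$ has $m^5$ independent children. Each takes every parent independently with probability $\theta$, and has an independent weight uniform in $[0,m^{-5}]$.

Call a child *private to $i$* if $R_i$ is the only sample that does not cover it. A child is missed by $R_i$ with probability at least $m^{-4}$. Given this, each other sample misses it with probability at most $(1-\theta)^{k/2}=m^{-2}$. It is therefore private to $i$ with probability at least $m^{-4}/2$. Except with probability $me^{-m/2}$, every $i$ has a private child.

Condition on the parents of all children, choose one private child for each $i$, and condition on the weights of the remaining children. The vector $\omega$ of the $m$ chosen weights is uniform in $[0,m^{-5}]^m$. The vector of observed values is
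$$(F(R_i))_{i\le m}+v+(\mathbf J-\mathbf I)\,\omega,$$
where $v$ is fixed and does not depend on $F$, and $\mathbf J$ is the all-ones matrix.

The inverse of $\mathbf J-\mathbf I$ is $\mathbf J/(m-1)-\mathbf I$, whose columns have $\ell_1$ norm at most $2$. Replacing $F$ by $F'$ thus amounts to translating $\omega$ by a vector of $\ell_1$ norm at most $2\sum_i|F(R_i)-F'(R_i)|$. A translation by $x$ changes the law of $\omega$ by at most $m^5\|x\|_1$ in total variation. Averaging, the distance is at most
$$m^{-6}+me^{-m/2}+2m^5\cdot m\cdot6m^{-18}\le1/m.\qquad∎$$

**Theorem 4.** *If there is an accurate exponential sum of weight $W$, then $\alpha^\star(n,k,m)\le2/M+(8W+6)/k$, even for functions with at most $m^{41}$ children.*

*Proof.* We first reduce the number of children. The total weight of $f_r$ is $f_r(N)\le k+4W\le5m$. Draw $m^{40}$ of its children independently, with probabilities proportional to their weights, and give each the weight $f_r(N)/m^{40}$. By Hoeffding's inequality, the value of a fixed set changes by more than $m^{-18}$ with probability at most $2e^{-2m^2/25}<2^{-n}$. Hence there is a coverage function $F_r$ with $m^{40}$ children such that $|F_r-f_r|\le m^{-18}$ everywhere.

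By Lemma 1 and accuracy, $\mathbf E_R|F_r(R)-F_1(R)|\le6m^{-18}$. Choose $r\in[M]$ uniformly and run any algorithm on $F_r+\zeta$. If its samples came from $F_1+\zeta$ instead, its output $S$ would be independent of $r$, and we would have $\mathbf E|S\cap T_r|\le k/M$. By Lemma 2, the actual output satisfies
$$\mathbf E|S\cap T_r|\le k/M+k/m\le k/M+1.$$
By Lemma 1 its expected value is at most $k/M+4W+3$. The feasible set $T_r$ always has value at least $k/2$. ∎

### 3.2 Constructing the Exponential Sums

**Lemma 3.** *There is an accurate exponential sum of weight $O(\beta k)$.*

We use two constructions. When samples meet the blocks in few elements, we make $h(y)=y$ for all small integers $y$. When they meet the blocks in many elements, we approximate $y$ near its mean. Both start from a classical differentiation formula.

**Claim 1.** *For every integer $q\ge1$ there are $x_0,\dots,x_q\in[0,1]$ and $\gamma_0,\dots,\gamma_q\in\mathbb R$ with $\sum_j|\gamma_j|=2q^2$, such that $g'(0)=\sum_j\gamma_jg(x_j)$ for every polynomial $g$ of degree at most $q$.*

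*Proof.* Take $x_j=(1-\cos(j\pi/q))/2$, and let $\gamma_j$ be the derivative at $0$ of the $j$th Lagrange basis polynomial. Then
$$\gamma_0=-\sum_{i\ge1}\frac1{x_i},\qquad\gamma_j=\frac1{x_j}\prod_{i\ne0,j}\frac{x_i}{x_i-x_j}\quad(j\ge1).$$
So $\gamma_j$ has sign $(-1)^{j+1}$. The polynomial $g(x)=\mathrm{Ch}_q(1-2x)$ has $g(x_j)=(-1)^j$ and $g'(0)=-2q^2$, which gives $\sum_j|\gamma_j|=2q^2$. ∎

**Lemma 4.** *For every integer $q\ge1$ there is an exponential sum of weight $2q^2$ with $h(y)=y$ for $y=0,1,\dots,q$.*

*Proof.* Claim 1 applied to $g(x)=(1-x)^y$ gives $y=-\sum_j\gamma_j(1-x_j)^y$. ∎

**Lemma 5.** *For every integer $q\ge1$ and every $y_0>0$, there is an exponential sum of weight at most $8qy_0$ such that*
$$|h(y)-y|\le8qy_0(e^2\eta)^q\qquad\text{whenever }|y-y_0|\le\eta y_0\text{ and }0\le\eta\le1.$$

*Proof.* Take $x_j,\gamma_j$ from Claim 1 for degree $2q$, so that $\sum_j|\gamma_j|=8q^2$. Define
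$$g_y(x)=(1-x)^qe^{-qx(y-y_0)/y_0}=\big((1-x)e^x\big)^q\big(e^{-qx/y_0}\big)^y,\qquad h(y)=-\frac{y_0}{q}\sum_j\gamma_jg_y(x_j).$$
Since $0\le(1-x)e^x\le1$ on $[0,1]$, the function $h$ is an exponential sum of weight at most $8qy_0$.

In the first expression for $g_y$, replace the exponential by its Taylor polynomial of degree $q$. The result $\tilde g_y$ has degree at most $2q$, and $\tilde g_y'(0)=g_y'(0)=-qy/y_0$. Hence
$$y=-\frac{y_0}{q}\sum_j\gamma_j\tilde g_y(x_j).$$
On $[0,1]$ the exponent has absolute value at most $q\eta$, so
$$|g_y-\tilde g_y|\le e^{q\eta}\frac{(q\eta)^{q+1}}{(q+1)!}\le e^q\eta^q\frac{q^q}{q!}\le(e^2\eta)^q.$$
Subtracting the formulas for $h(y)$ and $y$ proves the lemma. ∎

*Proof of Lemma 3.* Let $|U|=t/2$, $R\sim\mathcal D$ and $Y=|R\cap U|$. In both cases below the weight is $O(\beta k)$. It is therefore at most $k$, and $|Y-h(Y)|\le2k\le2m$ always holds.

*Case 1: $\nu\le e^{30}$.* Let $C=\lceil e^{62}\rceil$ and use Lemma 4 with $q=Cs$. By (2), the weight is $2C^2s^2=O(\beta k)$. We have $\ln(C/(e\nu))\ge1+|\ln\nu|$, so (2) and (3) give
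$$\Pr(Y\ge q)\le\binom tqp^q\le\left(\frac{e\mu}{q}\right)^q\le\left(\frac{e\nu}{C}\right)^{Cs}\le e^{-C\Gamma}\le m^{-20}.\tag{6}$$
The expected error is at most $2m^{-19}\le m^{-18}$.

*Case 2: $\nu>e^{30}$.* Here $\Gamma=s(1+\frac23\ln\nu)$. Use Lemma 5 with $y_0=\mu/2$, $q=60s$ and $\eta=\nu^{-1/3}$. Then
$$8qy_0\le240s^2\nu=240\beta k\le k,\qquad (e^2\eta)^q=e^{-s(20\ln\nu-120)}\le e^{-20\Gamma}\le m^{-20}.$$
Extend $R$ at random to a uniformly random $k$-set $R'$. The variable $|R'\cap U|$ is hypergeometric with mean $y_0$, and it differs from $Y$ by at most $k-|R|$. By the Chernoff bound and (4),
$$\Pr(|Y-y_0|>\eta y_0)\le2e^{-\eta^2y_0/12}+2^{-\eta y_0/2}\le3e^{-s\nu^{1/3}/48}\le3m^{-20}.$$
The last step uses $\nu^{1/3}/48\ge20(1+\frac23\ln\nu)$ for $\nu\ge e^{30}$. The expected error is at most $km^{-20}+6km^{-20}\le m^{-18}$. ∎

*Proof of Theorem 3.* The first statement follows from Theorem 4 and Lemma 3, since $1/M\le2\beta$ and $1/k\le\beta$.

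Now let $s\ge s_0$, so that $\nu\le1$, and fix any distribution over feasible sets. Take $q$ and $h$ from Case 1. For a fixed feasible $R$ and a uniformly random $t$-set $T$, the computation in (6) gives
$$\Pr(|R\cap T|\ge q)\le\binom kq\left(\frac tn\right)^q\le\left(\frac{e\mu}q\right)^q\le m^{-20}.$$
By averaging, some fixed $T$ satisfies this bound when $R$ is drawn from the given distribution. Partition this $T$ into the blocks. By Lemma 1, all the $f_r$ agree on all $m$ samples, except with probability $m^{-19}$. For uniformly random $r$, every algorithm thus has expected value at most $k/M+1+4W=O(\beta k)$, while $f_r(T_r)\ge k$. ∎

## 4 A Matching Algorithm

**Theorem 5.** *Let $s\ge1$ be an integer and let $m\ge n^6e^{19\Gamma(s)}$. There is an algorithm such that, for every coverage function, with probability at least $1-2^{-n}$ over the samples, its output has expected value $\Omega(\min\{1,\beta(s)\})\cdot\mathrm{OPT}$.*

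It suffices to treat $\beta(s)\le1/256$. To see this, suppose first that $\beta(1)>1/256$. Then $k>n/256^2$ or $k<256$. In the former case, a random $k$-set is a constant approximation by (1). In the latter case, each sample contains the best single parent with probability at least $1/(2n)$. The best sample is then a $1/k$-approximation, except with probability $e^{-m/(2n)}\le2^{-n}$.

If instead $\beta(1)\le1/256<\beta(s)$, replace $s$ by the largest integer $s'$ with $\beta(s')\le1/256$. Then $\beta(s')\ge1/1024$ and $\Gamma(s')\le\Gamma(s)$.

From now on we use the parameters of Section 2.3.

### 4.1 A Polynomial Potential

We would like to credit a child that has $y$ parents in a set $T$ with about $\min\{1,y/M^2\}$. Samples only allow us to estimate credits that are polynomials of low degree. Our polynomial may exceed the desired credit by a factor $O(e^{py/4})$. We can afford this because a random $k$-set misses such a child with probability at most $e^{-py}$.

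Set
$$Z=\min\{t,16s/p\},\qquad D=\frac Z{s^2}=\min\left\{\frac{Mk}{s^2},\frac{16n}{sk}\right\}.$$
By (3), both terms in the last minimum are at least $M^2$. Moreover, either the first equals $M/\beta$ or the second equals $16/\beta^2$. Hence
$$M^2\le D\le64M^2.\tag{7}$$
Define the polynomials
$$K(x)=\frac{1-\mathrm{Ch}_s(1-2x)}{2s^2x},\qquad P(y)=\frac1D\int_0^yK(v/Z)^2\,dv.$$
Their degrees are $s-1$ and $2s-1$, and $P(0)=0$. Define $b_0,\dots,b_{2s-1}$ by
$$P(y)=\sum_{j<2s}b_j\frac{(t-y)_j}{(t)_j}.\tag{8}$$

**Lemma 6.** *The following hold, where $y\in[0,t]$.*

1. $0\le P'(y)\le4e^{py/4}D/(y+D)^2$, *and* $P(1)\ge1/(2D)$.
2. $|P^{(i)}(y)|\le(8/D)^ie^{py/4}$ *for all $i\ge1$.*
3. $\sum_j|b_j|\le(12\max\{1,\nu\})^{2s}$.

*Proof.* We have $K(\sin^2\phi)=\sin^2(s\phi)/(s^2\sin^2\phi)$. Thus $K(0)=1$, and $0\le K(x)\le\min\{1,1/(s^2x)\}$ on $[0,1]$.

Every polynomial $g$ of degree at most $2s$ satisfies
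$$|g(y/Z)|\le e^{py/4}\max_{[0,1]}|g|\qquad(0\le y\le t).\tag{9}$$
This is immediate for $y\le Z$. If $y>Z$, then $Z=16s/p$, and the growth bound of Appendix B gives the factor $e^{4sy/Z}=e^{py/4}$.

For part 1, apply (9) to $(1+s^2x)^2K(x)^2$, which is at most $4$ on $[0,1]$. Since $s^2y/Z=y/D$, this gives the bound on $P'$. By Markov's inequality for polynomials, $K(v/Z)\ge1-2/D$ for $v\in[0,1]$. So $P(1)\ge(1-2/D)^2/D\ge1/(2D)$.

For part 2, repeated use of Markov's inequality bounds the $(i-1)$st derivative of $K^2$ on $[0,1]$ by $(8s^2)^{i-1}$. By (9),
$$|P^{(i)}(y)|\le D^{-1}(8s^2/Z)^{i-1}e^{py/4}\le(8/D)^ie^{py/4}.$$

For part 3, the roots of $\mathrm{Ch}_s(1-2x)$ are all positive, so its coefficients alternate in sign. Their absolute values sum to $\mathrm{Ch}_s(3)\le6^s$. Since $P(y)=s^2\int_0^{y/Z}K(x)^2dx$, we can write
$$P(y)=\sum_{i<2s}\lambda_i(y/Z)^i\qquad\text{with}\qquad\sum_i|\lambda_i|\le36^s.$$
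Newton's formula for $Q(x)=P(t-x)$ gives $b_j=\binom tj\Delta^jQ(0)$. Hence
$$|b_j|\le\frac{t^j}{j!}\max_{[0,t]}|P^{(j)}|\le\sum_i|\lambda_i|\binom ij\left(\frac tZ\right)^i.$$
Summing over $j$ gives at most $36^s(2t/Z)^{2s}$. Finally, $t/Z=\max\{1,\mu/(16s)\}\le\max\{1,\nu\}$. ∎

### 4.2 The Algorithm and Its Analysis

In the rest of this section, $R$ is a uniformly random set of size exactly $k$. For a set $T$ of size $t$, the variable $X=|R\cap T|$ has factorial moments
$$\mu_j=\mathbf E[(X)_j]=\frac{(k)_j(t)_j}{(n)_j}.$$
Define a polynomial $H$ and the *score* $\Psi(T)$ by
$$H(x)=\sum_{j<2s}b_j\frac{(x)_j}{\mu_j},\qquad\Psi(T)=-\mathbf E\big[f(R)\,H(|R\cap T|)\big].$$

> **Algorithm 1.**
>
> 1. From the samples of size exactly $k$, form $16n+1$ disjoint groups of $\lceil4n^4e^{19\Gamma}\rceil$ samples each. If there are too few such samples, return $\emptyset$.
> 2. For every set $T$ of size $t$, average $-f(R_i)H(|R_i\cap T|)$ within each group. Let $\hat\Psi(T)$ be the median of these averages.
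> 3. Let $\hat T$ maximize $\hat\Psi$.
> 4. With probability $1/2$, return a uniformly random $k$-subset of $N$. Otherwise return a uniformly random $k$-subset of $\hat T$.

For the analysis, let $\kappa_u=\Pr(R\cap A_u=\emptyset)$, and define
$$V_0=\mathbf E[f(R)]=\sum_uw_u(1-\kappa_u),\qquad\Phi(T)=\sum_uw_u\kappa_uP(|A_u\cap T|).$$
We show that $\hat\Psi$ is close to $\Psi$, that $\Psi$ is close to the potential $\Phi$, and that an approximate maximizer of $\Phi$ gives a good solution.

**Lemma 7.** *With probability at least $1-2^{-n}$, every $T$ of size $t$ satisfies $|\hat\Psi(T)-\Psi(T)|\le V_0/M$.*

*Proof.* We have $\mathbf E[(X)_i]\le\mu^i$ for all $i$. For $j<2s\le k/2$, we also have $\mu_j\ge(\mu/4)^j$. The identity $(X)_j^2=\sum_i\binom ji^2i!\,(X)_{2j-i}$ and the bound $\binom jii!\le j^i$ give
$$\frac{\mathbf E[(X)_j^2]}{\mu_j^2}\le16^j\left(1+\frac j\mu\right)^j\le\big(80\max\{1,1/\nu\}\big)^{2s},$$
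where we used $\mu\ge s\nu/2$. By the triangle inequality in $L^2$, Lemma 6(3) and (2),
$$\mathbf E[H(X)^2]\le\big(12\max\{1,\nu\}\big)^{4s}\big(80\max\{1,1/\nu\}\big)^{2s}\le e^{19s+4s|\ln\nu|}\le e^{19\Gamma}.$$

By Chebyshev's inequality, a group average is within $f(N)/n^2$ of $\Psi(T)$ with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median, except with probability $e^{-2n}$.

The groups need at most $85n^5e^{19\Gamma}\le m/4$ samples. By (4), a sample has size $k$ with probability at least $1/2$. So Step 1 fails with probability at most $e^{-m/8}$. The total failure probability is at most $2^ne^{-2n}+e^{-m/8}\le2^{-n}$. Finally, $f(N)/n^2\le V_0/M$ by (1). ∎

The score differs from the potential because samples have a fixed size: additional elements inside $T$ displace elements outside $T$. The next lemma charges this effect to the value of a random set.

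**Lemma 8.** *Every $T$ of size $t$ satisfies $|\Psi(T)-\Phi(T)|\le128V_0/M$.*

*Proof.* Since $\mathbf E[H(X)]=\sum_jb_j=P(0)=0$, we have
$$\Psi(T)=\sum_uw_u\psi_u,\qquad\text{where}\quad\psi_u=\mathbf E\big[\mathbf 1_{R\cap A_u=\emptyset}\,H(X)\big].$$
Fix a child, and write $a=|A_u|$, $d=|A_u\cap T|$ and $\kappa=\kappa_u=(n-a)_k/(n)_k$. It suffices to prove
$$|\psi_u-\kappa P(d)|\le\frac{128}{M}(1-\kappa).\tag{10}$$
If $a>n-k$, then $\psi_u=\kappa=0$. So assume $a\le n-k$.

Conditioned on missing $A_u$, the set $R$ is a uniform $k$-subset of $n-a$ elements, of which $t-d$ lie in $T$. Therefore
$$\psi_u=\kappa\sum_{j<2s}b_j\frac{(t-d)_j}{(t)_j}\cdot\frac{(n)_j}{(n-a)_j}.$$
We use the two identities
$$\frac{(n)_j}{(n-a)_j}=\sum_{i=0}^j\binom{a+i-1}{i}\frac{(j)_i}{(n-a)_i},\qquad (j)_i\,(t-d)_j=(t-d)_i\cdot(-\Delta)^i\big[(t-d)_j\big],$$
where $\Delta$ acts on the variable $d$. For the first, compare coefficients of $z^j$ in $(1-z)^{-(n-j+1)}=(1-z)^{-a}(1-z)^{-(n-a-j+1)}$. This gives $\binom nj=\sum_i\binom{a+i-1}i\binom{n-a-i}{j-i}$, which we divide by $\binom{n-a}j$. The second follows from $(-\Delta)^i[(t-d)_j]=(j)_i(t-d-i)_{j-i}$.

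Substituting both identities and using (8), we obtain
$$\psi_u=\kappa\sum_{i<2s}\binom{a+i-1}{i}\frac{(t-d)_i}{(n-a)_i}\,(-\Delta)^iP(d).\tag{11}$$
The term $i=0$ is $\kappa P(d)$, and terms with $d+i>t$ vanish. For the other terms, Lemma 6(2) and $d\le a$ give
$$|\Delta^iP(d)|\le\max_{[d,d+i]}|P^{(i)}|\le(16/D)^ie^{pa/4}.$$
Also, since $i<2s\le k/4$,
$$\kappa\,\frac{(t-d)_i}{(n-a)_i}=\frac{(t-d)_i}{(n)_i}\prod_{j=i}^{k-1}\left(1-\frac a{n-j}\right)\le(Mp)^ie^{-3pa/4}.$$
Insert these bounds into (11) and use $D\ge M^2$:
$$|\psi_u-\kappa P(d)|\le e^{-pa/2}\sum_{i\ge1}\binom{a+i-1}{i}\left(\frac{16p}{M}\right)^i=e^{-pa/2}\left(\Big(1-\frac{16p}{M}\Big)^{-a}-1\right).$$
As $M\ge256$, the last factor is at most $e^{32pa/M}-1\le\frac{32pa}{M}e^{pa/4}$. Finally, the inequality $xe^{-x}\le1-e^{-x}$ and (1) give
$$pa\,e^{-pa/4}\le4(1-e^{-pa/4})\le4(1-e^{-pa})\le4(1-\kappa).$$
This proves (10). ∎

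**Lemma 9.** *Let $|T|=t$, and suppose that $\Phi(T')\le\Phi(T)+258V_0/M$ for every $T'$ of size $t$. Let $V_1=\mathbf E[f(B)]$, where $B$ is a uniformly random $k$-subset of $T$. Then $\mathrm{OPT}=O(M)\cdot(V_0+V_1)$.*

*Proof.* Let $S^\star$ be an optimal set. Let $G$ be the sum of $w_u\kappa_u$ over the children covered by $S^\star$ but not by $T$. By (1),
$$\mathrm{OPT}\le f(T)+\sum_uw_u(1-\kappa_u)+G\le MV_1+V_0+G.\tag{12}$$
Let $T'$ be $(T\setminus B)\cup S^\star$, padded arbitrarily to size $t$. By Lemma 6(1), $P$ is nondecreasing on $[0,t]$. The children not covered by $T$ therefore contribute at least $P(1)G\ge G/(2D)$ to $\Phi(T')-\Phi(T)$.

Now consider a child with $d=|A_u\cap T|\ge1$. Let $x=|A_u\cap B|$, so that $\mathbf E[x]=d/M$. The child has at least $d-x$ parents in $T'$. The function $\varphi(y)=y/(y+D)$ is concave, vanishes at $0$, and has derivative $D/(y+D)^2$. By Lemma 6(1) and $\kappa_u\le e^{-pd}$,
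$$\kappa_u\big(P(d)-P(d-x)\big)\le4\big(\varphi(d)-\varphi(d-x)\big)\le\frac{4x}{d}\varphi(d).$$
Moreover, by (1),
$$\varphi(d)\le\frac d{d+M}\le1-e^{-d/M}\le\Pr(B\cap A_u\ne\emptyset).$$
The expected total loss from these children is thus at most $4V_1/M$. We conclude that
$$\frac G{2D}-\frac{4V_1}{M}\le\mathbf E[\Phi(T')]-\Phi(T)\le\frac{258V_0}{M}.$$
By (7), $G\le128M(4V_1+258V_0)$. Substituting this into (12) proves the lemma. ∎

*Proof of Theorem 5.* On the event of Lemma 7, Lemma 8 gives $|\hat\Psi-\Phi|\le129V_0/M$ on all sets of size $t$. So $\hat T$ satisfies the hypothesis of Lemma 9. The output of Algorithm 1 has expected value
$$(V_0+V_1)/2=\Omega(\mathrm{OPT}/M)=\Omega(\beta)\cdot\mathrm{OPT}.\qquad∎$$

## 5 Tight Bounds

### 5.1 Coverage Functions

It remains to choose $s$ as a function of $m$. Write
$$L=\ln m,\qquad\rho=s_0/L,\qquad\Lambda=1+|\ln\rho|,$$
so that $\ell=L/\Lambda$.

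*Proof of Theorem 1.* We must show that $\alpha^\star=\Theta(\min\{1,\beta(\ell)\})$. We have $s_0/\ell=\rho\Lambda$ and $\ln\Lambda\le\Lambda/2$, so
$$L/2\le\Gamma(\ell)\le3L/2.$$
Since $\Gamma(1)\le1+\frac23\ln n\le L/2$, it follows that $\ell\ge1$. The inequality $1+|\ln xy|\le(1+|\ln x|)(1+|\ln y|)$ gives, for every $\lambda>0$,
$$\frac{\lambda}{1+|\ln\lambda|}\,\Gamma(\ell)\le\Gamma(\lambda\ell)\le\lambda(1+|\ln\lambda|)\,\Gamma(\ell).$$

For the impossibility, take $s=\lceil6\ell\rceil\le7\ell$. Then $\Gamma(s)\ge2\Gamma(\ell)\ge L$. Theorem 3 gives $\alpha^\star=O(\beta(s))=O(\beta(\ell))$.

For the algorithm, we may assume $n\ge e^{19}$, since otherwise a random $k$-set is a constant approximation. Take $s=\max\{1,\lfloor\ell/1000\rfloor\}\ge\ell/2000$. If $s=1$, then
$$n^6e^{19\Gamma(s)}\le e^{19}n^{19}\le m.$$
Otherwise $\Gamma(s)\le\Gamma(\ell/1000)\le0.012L$, and
$$n^6e^{19\Gamma(s)}\le m^{0.3}\,m^{0.23}\le m.$$
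In both cases Theorem 5 gives $\alpha^\star=\Omega(\min\{1,\beta(\ell)\})$. ∎

*Proof of Theorem 2.* Direct substitution gives
$$\frac{\ell^2}{k}=\frac{L}{n^{1/3}}\cdot\frac1{\rho\Lambda^2},\qquad\sqrt{\frac{\ell k}{n}}=\frac{L}{n^{1/3}}\sqrt{\frac\rho\Lambda}.$$
If $\rho\le1$, then $\rho\Lambda^2=\Lambda^2e^{1-\Lambda}\le4/e$. If $\rho\ge1$, then $\rho\ge\Lambda$. By Theorem 1, $\alpha^\star=\Omega(\min\{1,L/n^{1/3}\})$ for every $k$.

For the impossibility we may assume $L\le n^{1/3}$ and $n\ge8$. Take $s=\lceil L\rceil$ and $k=\lfloor sn^{1/3}\rfloor\le n$. Then $s\ge s_0$ and $\Gamma(s)\ge s\ge L$. Under every distribution over feasible sets, Theorem 3 bounds the approximation by $O(s^2/k)=O(L/n^{1/3})$. ∎

### 5.2 Separation from Submodular Functions

The guarantee of Algorithm 1 cannot be extended to submodular functions. The construction below is that of [2, Theorem 5], with parameters that depend on $m$.

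**Proposition 1.** *For $m\ge n\ge3$ there is a $k$ for which every algorithm with $m$ samples from $\mathcal D$ has approximation $O((\ln m/n)^{1/3})$ on monotone submodular functions.*

*Proof.* Let $\delta=(L/n)^{1/3}$. We may assume $\delta\le1/2$. Set $k=\lceil\delta^2n\rceil$ and $q=\lceil30L\rceil$, and fix a set $T$ of size $\lceil\delta n\rceil$. For a uniformly random $k$-subset $G$ of $T$, consider the monotone submodular function
$$f^G(S)=|S\cap G|+\min\{|S\cap(T\setminus G)|,\,q\}.$$
Since $k|T|/n\le4L$, a sample meets $T$ in at least $q$ elements with probability at most $(4eL/q)^q\le m^{-30}$. If no sample does so, every observed value is $|R_i\cap T|$, which does not depend on $G$. The expected value of the output is therefore at most
$$k^2/|T|+q+km^{-29}=O(\delta k),$$
whereas $f^G(G)=k$. ∎

## Appendix

### A Concentration Bounds

Both bounds follow from [9].

**Hoeffding's inequality.** Let $\bar X$ be the average of $r$ independent random variables with values in $[0,b]$. Each of the events $\bar X-\mathbf E\bar X\ge\epsilon$ and $\bar X-\mathbf E\bar X\le-\epsilon$ has probability at most $e^{-2r\epsilon^2/b^2}$.

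**Chernoff bound without replacement.** If $X$ is hypergeometric and $0<\delta\le1$, then
$$\Pr(|X-\mathbf EX|\ge\delta\,\mathbf EX)\le2e^{-\delta^2\mathbf EX/3}.$$

### B Polynomials

The following facts are classical; see [5]. The Chebyshev polynomial of degree $q$ is defined by $\mathrm{Ch}_q(\cos\phi)=\cos(q\phi)$. Its roots lie in $(-1,1)$, its derivative at $1$ is $q^2$, and $\mathrm{Ch}_q(z)\le(2z)^q$ for $z\ge1$.

Let $g$ be a real polynomial of degree at most $q$ with $|g|\le1$ on $[0,1]$.

**Markov's inequality.** $|g'(x)|\le2q^2$ for $x\in[0,1]$.

**Growth bound.** $|g(x)|\le\mathrm{Ch}_q(2x-1)\le(4x)^q\le e^{2qx}$ for $x\ge1$.
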